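\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}^{\circ}}
\newcommand{\VV}{\widetilde{\mathcal{V}}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\Rep}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Wxf}{\mathtt{W}_x^f}

\title{The Moduli Space of a Neural Network\\ from Ratios of Path Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Armenta and Jodoin showed that a neural network sends its data to a \emph{moduli space} of quiver representations. Their moduli theorem says that the stable double-framed thin representations of a network quiver have a non-empty geometric quotient, whose dimension is the number of weights minus the number of hidden neurons. We give a short proof that uses no invariant theory. Up to a change of basis, each weight is a ratio of two path weights, and this one identity yields the quotient, its dimension and its smoothness. It holds for every architecture and for all stable representations, including those with zero weights.

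We also derive the invariance of the network function and its factorization through the moduli space, so that the whole route from a network to its moduli space is proved from the definitions.
\end{abstract}

\section{Introduction}

The weights of a neural network are a redundant description of what it computes. The signal entering a hidden neuron can be multiplied by a non-zero number, provided that the activation function and the outgoing weights make up for it. This raises three questions: (i) do the weights, up to such changes of basis, form a geometric space? (ii) what is its dimension? (iii) can the predictions of the network be read from it?

\citet{AJ} answer these questions with quiver representations. Their paper builds up to its Theorem~7.16, which we take as its main theorem: the moduli space exists as a geometric quotient, is non-empty, and has dimension equal to the number of edges minus the number of hidden vertices. The earlier proofs known to us obtain the quotient from geometric invariant theory.

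Our proof rests on two remarks.
\begin{enumerate}
\item A change of basis does not affect the product of the weights along a path from a source to a sink.
\item Once a path of non-zero weight is chosen through each hidden vertex, every weight is a ratio of two such products, up to an explicit change of basis.
\end{enumerate}
The first gives a candidate for the quotient map, and the second gives its local sections. The paper contains the following.
\begin{enumerate}
\item A proof of the moduli theorem (Theorem~\ref{thm:moduli}) by one cancellation, Eq.~\eqref{eq:key}. The only preparation is Lemma~\ref{lem:stable}, which unwinds the definition of stability.
\item Proofs of the other two principal results of \citet{AJ}, their Theorems~4.13 and~6.4, each by substitution in the forward pass. These condense known arguments and are not used for the moduli theorem.
\item As consequences, the factorization of the network function, and the moduli theorem for real weights and for representations that are not thin.
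\end{enumerate}

\section{Previous work}

\citet{AJ} obtain the existence of the quotient by appeal to a theorem of Nakajima \citep[see][]{Reineke}, adapted to double framings. In their Appendix~C they compute the dimension for representations with no zero weight, by showing that the action is free and then normalizing the weights along a forest.

The closest work is that of \citet{ABHR}, who treat all dimension vectors. They merge the sources and sinks into one vertex and apply the theory of \citet{LBP} to the resulting quiver. That theory describes the closed orbits, gives generators of the ring of invariants, and decides when simple representations exist. In their Theorems~3.3 and~5.1 they then describe the quotient in terms of path weights. Our variety and our quotient map are the same as theirs. The difference is that we invert the map locally by a formula, after which none of these general results is needed.

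Path weights are also a standard tool for ReLU networks \citep{Meng,SG}. \citet{SG} show that, together with signs, they determine admissible parameters up to positive rescaling. For real fully connected networks, \citet{BMB} prove that path weights separate non-degenerate orbits (their Proposition~5). They then show that the image is a smooth manifold of the expected dimension (their Theorem~7), with charts obtained by freezing one weight per hidden neuron. For real networks on any acyclic graph, \citet{LNV} call the condition of our Lemma~\ref{lem:stable} \emph{circulating}, and they select a point in each orbit by minimizing a convex potential. These are statements about real parameter spaces rather than algebraic quotients.

The idea behind our formula comes from linear systems theory. \citet{HoK} recover a minimal system, up to a change of basis, from its Hankel matrix and a shifted copy of it. \citet{HK} construct moduli of systems by using selected columns of the reachability matrix as a basis. Eq.~\eqref{eq:key} is the rank-one form of these devices, applied at each vertex of a quiver. Our contribution is the observation that it proves the entire moduli theorem, with no forest, no gluing of charts and no separate argument for freeness or for the separation of orbits.

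\section{Preliminaries of Quiver Representations}

The loops of a network quiver $Q$ only serve to carry the activation functions, so we work with the delooped quiver $Q^\circ$. All we assume is that $Q^\circ$ is a finite directed graph with no oriented cycles and no isolated vertices. Its set of edges is $\E$, and an edge $e$ goes from $s(e)$ to $t(e)$. A vertex is \textbf{hidden} if it is neither a source nor a sink of $Q^\circ$, and $\VV$ is the set of hidden vertices.

\begin{Definition}
A \textbf{thin representation} of $Q^\circ$ is a family of weights $W=(W_e)_{e\in\E}$, that is, a point of $\Rep=\C^{\E}$. The \textbf{change of basis group} $\Gt=(\C^*)^{\VV}$ acts on $\Rep$ by
\[
(\tau\cdot W)_e=\frac{\tau_{t(e)}}{\tau_{s(e)}}\,W_e,
\]
where $\tau_v=1$ if $v$ is not hidden.
\end{Definition}

\begin{Definition}
The \textbf{weight} $W_p$ of an oriented path $p$ is the product of the weights of its edges. The empty path has weight $1$. A path is \textbf{complete} if it goes from a source to a sink, and $\PP$ is the finite set of complete paths. The \textbf{path map} is
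\[
\pi:\Rep\to\C^{\PP},\qquad \pi(W)=(W_p)_{p\in\PP}.
\]
\end{Definition}

We write $pq$ for the path $p$ followed by the path $q$. If $p$ goes from $u$ to $v$, the factors of $\tau$ at the inner vertices cancel, so
\begin{equation}\label{eq:path}
(\tau\cdot W)_p=\frac{\tau_v}{\tau_u}\,W_p,
\qquad\text{and in particular}\qquad
\pi(\tau\cdot W)=\pi(W).
\end{equation}

\section{Neural Networks}

The sources of $Q^\circ$ are divided into $d$ \textbf{input vertices} and some \textbf{bias vertices}. The $k$ sinks are the \textbf{output vertices}.

\begin{Definition}
A \textbf{neural network} $(W,f)$ consists of $W\in\Rep$ and a function $f_v:\C\to\C$ for each hidden vertex $v$. We put $f_v=\mathrm{id}$ at the sinks. The \textbf{forward pass} of $x\in\C^d$ is the family $(a_v)$ with $a_v=x_v$ at the input vertices, $a_v=1$ at the bias vertices, and
\begin{equation}\label{eq:forward}
a_v=f_v\Big(\sum_{t(e)=v}W_e\,a_{s(e)}\Big)
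\end{equation}
at the other vertices. Its values at the sinks form the \textbf{network function} $\Psi(W,f)(x)\in\C^k$.
\end{Definition}

Since there are no oriented cycles, these equations have exactly one solution. To identify a forward pass, it is therefore enough to exhibit a solution.

\begin{Definition}
An \textbf{isomorphism of neural networks} $(W,f)\to(V,g)$ is an element $\tau\in\Gt$ such that $V=\tau\cdot W$ and $g_v(\tau_v y)=\tau_v f_v(y)$ for all $v\in\VV$ and $y\in\C$.
\end{Definition}

\begin{Theorem}\label{thm:iso} \textup{\citep[Theorem~4.13]{AJ}}
Isomorphic neural networks $(W,f)$ and $(V,g)$ satisfy $\Psi(W,f)=\Psi(V,g)$.
\end{Theorem}

\begin{proof}
Let $(a_v)$ be the forward pass of $x$ in $(W,f)$. At every vertex $v$ that is not a source,
\[
g_v\Big(\sum_{t(e)=v}V_e\,\tau_{s(e)}a_{s(e)}\Big)
=g_v\Big(\tau_v\sum_{t(e)=v}W_e\,a_{s(e)}\Big)=\tau_v a_v .
\]
As $\tau_v=1$ at the sources, $(\tau_va_v)$ is the forward pass of $x$ in $(V,g)$. As $\tau_v=1$ at the sinks, the outputs agree.
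\end{proof}

\begin{Remark}
The same line applies if $v$ computes any function $F_v$ of the vector $m=(W_ea_{s(e)})_{t(e)=v}$, and its counterpart satisfies $G_v(\tau_vm)=\tau_vF_v(m)$. This covers real max-pooling, whose counterpart is a maximum if $\tau_v>0$ and a minimum if $\tau_v<0$.
\end{Remark}

\section{Data Representations}

Fix $(W,f)$ and $x$, with forward pass $(a_v)$. The \textbf{pre-activation} $y_v$ is the sum in Eq.~\eqref{eq:forward}, and $y_v=1$ at the sources, as in \citet{LRA}. Armenta and Jodoin assume that $y_v\neq0$ at hidden vertices. We only assume that $y_v=0$ implies $a_v=0$, and we read $0/0$ as $0$, as does \citet{A26}.

\begin{Definition}
The \textbf{data representation} $\Wxf\in\Rep$ has weights $(\Wxf)_e=W_e\,a_{s(e)}/y_{s(e)}$.
\end{Definition}

We write $(V,1)$ for the network with weights $V$ and identity activations, and $1^d$ for the input $(1,\dots,1)$.

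\begin{Theorem}\label{thm:data} \textup{\citep[Theorem~6.4]{AJ}}
$\Psi(\Wxf,1)(1^d)=\Psi(W,f)(x)$.
\end{Theorem}

\begin{proof}
We have $y_v=1$ at the sources and
$\sum_{t(e)=v}(\Wxf)_e\,y_{s(e)}=\sum_{t(e)=v}W_e\,a_{s(e)}=y_v$
elsewhere. So $(y_v)$ is the forward pass of $1^d$ in $(\Wxf,1)$, and $y_v=a_v$ at the sinks.
\end{proof}

\section{The Moduli Space of a Neural Network}

A point $W\in\Rep$ is viewed as a \textbf{double-framed} representation $(\ell,\widetilde W,h)$ as follows. The weights between hidden vertices form a thin representation $\widetilde W$ of the \textbf{hidden quiver} $\widetilde Q$, the full sub-quiver of $Q^\circ$ on $\VV$. For $v\in\VV$, the weights from the sources to $v$ form a row $\ell_v$, and the weights from $v$ to the sinks form a column $h_v$. Edges from a source directly to a sink are allowed, and their weights are kept as further coordinates. A \textbf{sub-representation} of $\widetilde W$ is a family of subspaces of $\C$, one for each hidden vertex, that is preserved by the edges of $\widetilde Q$.

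\begin{Definition}\label{def:stable} \citep[Definition~7.12]{AJ}
We call $W$ \textbf{stable} if no non-zero sub-representation of $\widetilde W$ lies in $(\ker h_v)_v$, and no proper one contains $(\operatorname{Im}\ell_v)_v$. The set of stable points is $\Rep^s$.
\end{Definition}

\begin{Remark}
Armenta and Jodoin write the framing spaces as $\C^d$ and $\C^k$, counting biases as inputs, and identify double-framed representations with points of $\Rep$. We follow this identification, so $\ell_v$ and $h_v$ have one entry per edge. To allow all $d$, respectively $k$, entries at each framed vertex, apply what follows to the quiver with one edge for each entry.
\end{Remark}

\begin{Lemma}\label{lem:stable}
A representation is stable if and only if every hidden vertex lies on a complete path of non-zero weight.
\end{Lemma}

\begin{proof}
A sub-representation amounts to a set $S\subseteq\VV$, its support, such that no edge of non-zero weight goes from $S$ to $\VV\setminus S$. It contains $\operatorname{Im}\ell$ when $S$ contains every $v$ with $\ell_v\ne0$. The smallest such $S$ consists of the hidden vertices reached from a source by a path of non-zero weight. It lies in $\ker h$ when $h_v=0$ for all $v\in S$. The largest such $S$ consists of the hidden vertices from which no path of non-zero weight reaches a sink. Stability says that the first set is $\VV$ and the second is empty.
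\end{proof}

We use the Zariski topology. All our varieties are locally closed subsets of affine spaces.

\begin{Definition}\label{def:quotient}
Let a group act on a variety $X$. A morphism $\pi:X\to Y$ is a \textbf{geometric quotient} if
\begin{itemize}
\item it is surjective and its fibres are the orbits;
\item a set $O\subseteq Y$ is open whenever $\pi^{-1}(O)$ is open;
\item a function $\phi$ on an open subset of $Y$ is regular whenever $\phi\circ\pi$ is regular.
\end{itemize}
\end{Definition}

\begin{Theorem}\label{thm:moduli}
The set $\Rep^s$ is open, its image $\M=\pi(\Rep^s)$ is locally closed in $\C^\PP$, and $\pi:\Rep^s\to\M$ is a geometric quotient by $\Gt$. The \textbf{moduli space} $\M={}_d\M_k(\widetilde Q)$ is non-empty and
\[
\dim_\C\M=\#\E-\#\VV .
\]
Moreover, $\M$ is smooth and irreducible, and $\pi$ is a Zariski locally trivial principal $\Gt$-bundle over it.
\end{Theorem}

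\begin{proof}
A \emph{choice} $c$ assigns to each hidden vertex $v$ a path $p_v$ from a source to $v$ and a path $q_v$ from $v$ to a sink. The paths chosen for different vertices need not be related. Choices exist because $Q^\circ$ is finite and acyclic. Put
\[
U_c=\{z\in\C^\PP: z_{p_vq_v}\ne0\text{ for all }v\in\VV\},\qquad
\Rep_c=\pi^{-1}(U_c),\qquad \M_c=\pi(\Rep_c).
\]
By Lemma~\ref{lem:stable}, $\Rep^s$ is the union of the open sets $\Rep_c$. Hence the $U_c$ cover $\M$, and $\M\cap U_c=\M_c$.

\medskip\noindent\emph{The identity.}
Fix $c$. If $v$ is not hidden, let $p_v$ and $q_v$ be empty and read $z_{p_vq_v}$ as $1$. For every edge $e:u\to v$ the path $p_u\,e\,q_v$ is then complete. Define morphisms $\sigma:U_c\to\Rep$ and $\rho:\Rep_c\to\Gt$ by
\[
\sigma(z)_e=\frac{z_{p_u e\,q_v}}{z_{p_vq_v}},\qquad\qquad \rho(W)_v=W_{p_v}.
\]
For $W\in\Rep_c$, cancelling $W_{q_v}$ gives
\begin{equation}\label{eq:key}
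\sigma(\pi(W))_e=\frac{W_{p_u}W_eW_{q_v}}{W_{p_v}W_{q_v}}=\frac{W_{p_u}}{W_{p_v}}\,W_e,
\qquad\text{that is,}\qquad
\boxed{\,W=\rho(W)\cdot\sigma(\pi(W)).\,}
\end{equation}

\noindent\emph{The variety.}
Applying $\pi$ to Eq.~\eqref{eq:key} shows that $\pi(\sigma(z))=z$ for all $z\in\M_c$. Conversely, if $z\in U_c$ satisfies this equation, then $\sigma(z)\in\Rep_c$ and $z\in\M_c$. Thus
\[
\M\cap U_c=\{z\in U_c:\pi(\sigma(z))=z\}
\]
is closed in $U_c$. So $\M$ is closed in the open set $\bigcup_cU_c$.

\medskip\noindent\emph{The quotient.}
By Eq.~\eqref{eq:path}, $\rho(\tau\cdot W)=\tau\rho(W)$. Applying $\rho$ to Eq.~\eqref{eq:key} therefore shows that $\rho(\sigma(z))=1$ for all $z\in\M_c$. Hence $(\rho,\pi)$ sends $\tau\cdot\sigma(z)$ to $(\tau,z)$. Together with Eq.~\eqref{eq:key}, this says that
\begin{equation}\label{eq:product}
(\rho,\pi):\Rep_c\longrightarrow\Gt\times\M_c
\end{equation}
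is an isomorphism with inverse $(\tau,z)\mapsto\tau\cdot\sigma(z)$. It turns the action into multiplication on the first factor, and $\pi$ into the second projection. So $\pi$ is a locally trivial principal bundle, and its fibres are the orbits. The other two conditions of Definition~\ref{def:quotient} can be checked on each $\M_c$. There they hold because $O=\sigma^{-1}(\pi^{-1}(O))$ and $\phi=(\phi\circ\pi)\circ\sigma$.

\medskip\noindent\emph{The dimension.}
The open set $\Rep_c\subseteq\C^{\E}$ contains the point with all weights equal to $1$. So $\Rep_c$ and $\Rep^s$ are non-empty and irreducible, and so are their images $\M_c$ and $\M$. By Eq.~\eqref{eq:product}, the variety $\M_c$ and each of its tangent spaces have dimension $\#\E-\#\VV$. Hence $\M$ is smooth of that dimension.
\end{proof}

Appendix~\ref{app:example} carries out this proof on a small quiver.

\subsection{Consequences}

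\paragraph{Consequence 1}
The output of a network is a linear function of a point of the moduli space \citep[compare][]{ABHR}. Let $\hat\Psi:\C^\PP\to\C^k$ be the map whose coordinate at a sink $v$ is the sum of the $z_p$ over the complete paths ending at $v$.

\begin{Corollary}
Whenever $\Wxf$ is defined, $\Psi(W,f)(x)=\hat\Psi(\pi(\Wxf))$. If $\Wxf$ has no zero weight, then it is stable and $\pi(\Wxf)\in\M$.
\end{Corollary}

\begin{proof}
For $V\in\Rep$, let $b_v$ be the sum of the $V_p$ over all paths from a source to $v$. Then $b_v=1$ at the sources, and sorting paths by their last edge gives $b_v=\sum_{t(e)=v}V_e\,b_{s(e)}$ elsewhere. So $(b_v)$ is the forward pass of $1^d$ in $(V,1)$, and $\Psi(V,1)(1^d)=\hat\Psi(\pi(V))$. Take $V=\Wxf$ and use Theorem~\ref{thm:data}. The last claim follows from Lemma~\ref{lem:stable}.
\end{proof}

\paragraph{Consequence 2}
The construction does not depend on complex numbers. The coordinates of $\pi$, $\rho$ and $\sigma$ are Laurent monomials with coefficient $1$. Hence $\M$ is defined over $\R$, and Eq.~\eqref{eq:product} restricts to
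\[
\Rep_c(\R)\cong(\R^*)^{\VV}\times\M_c(\R).
\]
So the real stable representations, up to real changes of basis, form the manifold $\M(\R)$. For fully connected networks this is the manifold of \citet{BMB}. Dividing only by positive changes of basis, which are those that preserve ReLU, leaves $\{\pm1\}^{\VV}\times\M_c(\R)$. That quotient is therefore a covering of $\M(\R)$ with $2^{\#\VV}$ sheets.

\paragraph{Consequence 3}
The same proof gives the stable moduli spaces of \citet{ABHR}. Place $\C^{n_v}$ at each vertex, let the $W_e$ be matrices and the $W_p$ their composites, and let $\Gt=\prod_{v\in\VV}GL_{n_v}(\C)$. At a hidden vertex $v$, consider the columns of the $W_p$ for paths $p$ from a source to $v$, and the rows of the $W_q$ for paths $q$ from $v$ to a sink. The spans of these columns form the smallest sub-representation containing $\operatorname{Im}\ell$. The common kernels of these rows form the largest one inside $\ker h$. Stability thus means that both families have rank $n_v$ at every hidden $v$.

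A choice now selects the positions of $n_v$ columns and $n_v$ rows, which form square matrices $A_v(W)$ and $B_v(W)$. At sources and sinks we take both to be the identity. The entries of $B_vA_v$ for $v$ hidden, and of $B_vW_eA_u$ for $e:u\to v$, are fixed coordinates of $\pi(W)$. Let $U_c$ be the set where the former matrices are invertible. The cancellation
\[
(B_vA_v)^{-1}(B_vW_eA_u)=A_v^{-1}W_eA_u
\]
is then Eq.~\eqref{eq:key}, with $\sigma$ defined by the left side and $\rho(W)_v=A_v(W)$. The construction of the variety and of the quotient is unchanged. If a stable point exists, we discard the empty $\Rep_c$ and find that $\M$ is smooth and irreducible of dimension $\dim\Rep-\dim\Gt$.

\section{Conclusion and future works}

The argument can be summarized in three points.
\begin{enumerate}
\item Stability provides a complete path of non-zero weight through each hidden vertex.
\item Dividing by the weights of these paths recovers a representation from its path weights, up to an explicit change of basis.
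\item The stable locus is therefore locally the product of the group and the image of the path map, and this gives the moduli theorem.
\end{enumerate}
We have treated the weights as independent, as the moduli theorem does. In a convolutional layer they are shared, and only a subgroup of $\Gt$ respects the sharing. It would be useful to know for which patterns of shared weights the quotient by that subgroup has equally explicit local sections.

\appendix
\section{Example of Theorem~\ref{thm:moduli}}\label{app:example}

Take a source $i$, hidden vertices $u$ and $v$, a sink $o$, and five edges
\[
e_1:i\to u,\qquad e_2:u\to v,\qquad e_3:v\to o,\qquad e_4:i\to v,\qquad e_5:u\to o.
\]
Writing $W_j$ for the weight of $e_j$, the path map is
\[
\pi(W)=(z_1,z_2,z_3)=(W_1W_5,\;W_1W_2W_3,\;W_4W_3).
\]
Choose $p_u=e_1$, $q_u=e_5$, $p_v=e_4$ and $q_v=e_3$. Then $U_c=\{z_1z_3\ne0\}$, and
\[
\sigma(z)=(1,\;z_2/z_3,\;z_3,\;1,\;z_1),\qquad \rho(W)=(W_1,W_4).
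\]
Here $\pi(\sigma(z))=z$ on all of $U_c$, so $\M_c=U_c$ has dimension $3=5-2$.

The representation $W=(2,0,3,5,7)$ is stable although one of its weights vanishes. We find $\pi(W)=(14,0,15)$, $\sigma(\pi(W))=(1,0,15,1,14)$ and $\rho(W)=(2,5)$. As Eq.~\eqref{eq:key} predicts,
\[
(2,5)\cdot(1,0,15,1,14)=\Big(2\cdot1,\;\tfrac52\cdot0,\;\tfrac{15}{5},\;5\cdot1,\;\tfrac{14}{2}\Big)=W.
\]

\begin{thebibliography}{99}

\bibitem[Armenta(2026)]{A26}
M.~Armenta. Hidden activations are not enough I: Knowledge matrices as higher representations. arXiv:2609.34166, 2026.

\bibitem[Armenta et~al.(2021)]{ABHR}
M.~Armenta, T.~Br\"ustle, S.~Hassoun and M.~Reineke. Double framed moduli spaces of quiver representations. arXiv:2109.14589, 2021.

\bibitem[Armenta and Jodoin(2020)]{AJ}
M.~A. Armenta and P.-M. Jodoin. The representation theory of neural networks. arXiv:2007.12213, 2020.

\bibitem[Bona-Pellissier et~al.(2022)]{BMB}
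J.~Bona-Pellissier, F.~Malgouyres and F.~Bachoc. Local identifiability of deep ReLU neural networks: the theory. arXiv:2206.07424, 2022.

\bibitem[Hazewinkel and Kalman(1975)]{HK}
M.~Hazewinkel and R.~E. Kalman. Moduli and canonical forms for linear dynamical systems. Report 7504/M, Econometric Institute, Erasmus University Rotterdam, 1975.

\bibitem[Ho and Kalman(1966)]{HoK}
B.~L. Ho and R.~E. Kalman. Effective construction of linear state-variable models from input/output functions. \emph{Regelungstechnik}, 14:545--548, 1966.

\bibitem[Leblanc et~al.(2024)]{LRA}
S.~Leblanc, A.~Rasolomanana and M.~Armenta. Hidden activations are not enough: A general approach to neural network predictions. arXiv:2409.13163, 2024.

\bibitem[Le~Bruyn and Procesi(1990)]{LBP}
L.~Le~Bruyn and C.~Procesi. Semisimple representations of quivers. \emph{Transactions of the American Mathematical Society}, 317:585--598, 1990.

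\bibitem[Leroy et~al.(2026)]{LNV}
P.~Leroy, M.~Nurisso and F.~Vaccarino. Rescaling shapes the geometry and dynamics of learning in ReLU networks. arXiv:2612.06200, 2026.

\bibitem[Meng et~al.(2018)]{Meng}
Q.~Meng, S.~Zheng, H.~Zhang, W.~Chen, Z.-M. Ma and T.-Y. Liu. $\mathcal{G}$-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. arXiv:1802.03713, 2018.

\bibitem[Reineke(2008)]{Reineke}
M.~Reineke. Framed quiver moduli, cohomology, and quantum groups. \emph{Journal of Algebra}, 320:94--115, 2008.

\bibitem[Stock and Gribonval(2021)]{SG}
P.~Stock and R.~Gribonval. An embedding of ReLU networks and an analysis of their identifiability. arXiv:2107.09370, 2021.

\end{thebibliography}

\end{document}
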